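\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Layered Upper Bounds for Prophet Matching\\ and Online 2-Bounded Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an online 2-bounded auction, agents with independent random weights on the edges of a graph arrive one by one. Each may receive one edge, and the allocated edges must form a matching. Prophet matching is the case in which every agent wants one fixed edge. Algorithms are compared with the expected offline optimum.

We prove that under adversarial arrival order no algorithm for prophet matching is $0.392$-competitive, even on simple bipartite graphs. The previous upper bounds were $0.4189$ for general graphs and $3/7$ for bipartite graphs. Together with the known guarantee $(3-\sqrt5)/2$, this determines the optimal bipartite ratio to within $0.01$. For general 2-bounded auctions we prove an upper bound of $0.552$ in both the IID and the prophet-secretary models, improving on $0.6867$ and $0.5968$. Finally, we show that for any arrival order fixed in advance, 2-bounded auctions admit a competitive ratio slightly above $1/3$.
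\end{abstract}

\section{Introduction}

A seller who allocates goods over time has to weigh each request against requests that have not yet been made. This is harder when customers want goods in pairs, such as the two legs of a trip, because one sale can then block later sales in two different ways. Online matching and online combinatorial auctions are the standard models of this situation.

Prophet inequalities measure the cost of deciding online when the distributions of the requests are known. For a single item the optimal ratio against the offline optimum is $1/2$, and for identical distributions it is the Hill--Kertz constant $0.745$ \cite{HK,Kertz,CFHOV}. In the \emph{2-bounded auction problem} the items are the vertices of a graph and the bundles are its edges. If each agent is interested in one fixed edge, we obtain \emph{prophet matching} with edge arrivals \cite{GW,EFGT}. On bipartite graphs this is the prophet inequality for two unit-capacity partition matroids.

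We study these problems under adversarial order, under random order, and with identically distributed agents. Our starting point is the work of Soto and Verdugo \cite{SV}, who obtained upper bounds in all three models from graphs with at most six vertices. We use long chains of large layers instead. Each layer is much smaller than the one before it, but carries the same total weight. Offline, a layer needs only a negligible part of the preceding layer, so the layers hardly interfere. Online, vertices that have been used in one layer block a proportional share of the random requests of the next.

\subsection{Our Results}

We begin with prophet matching under adversarial order. For bipartite graphs, Gravin and Wang \cite{GW} proved an upper bound of $4/9$, which Correa et al.\ \cite{CCFPW} lowered to $3/7$. Soto and Verdugo \cite{SV} obtained $0.418928$ using a non-bipartite graph. We improve the bounds for both classes of graphs.

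\begin{theorem}\label{thm:adv}
Under adversarial arrival order, the competitive ratio of every algorithm for prophet matching is at most $4096/10451<0.392$. This holds even on simple bipartite graphs, with the order known in advance.
\end{theorem}

Recent contention resolution schemes give the ratios $(3-\sqrt5)/2>0.3819$ on bipartite graphs \cite{ANN} and $0.3718$ on general graphs \cite{RCZZ}. Theorem~\ref{thm:adv} therefore reduces the bipartite gap from more than $0.046$ to less than $0.01$. Upper bounds of $0.4$ \cite{MMG} and $0.390$ \cite{MMN} are known for online contention resolution. These concern the ex-ante linear relaxation, which can exceed the expected offline optimum, so they do not bound the ratio studied here.

Next we consider general 2-bounded auctions with random arrivals. Soto and Verdugo \cite{SV} proved upper bounds of $0.596774$ in the prophet-secretary model and $0.686641$ in the IID model. A single family of IID instances improves both.

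\begin{theorem}\label{thm:iid}
Let $x^*\in(0,1)$ be the unique solution of
\begin{equation}\label{eq:xstar}
\int_{x^*}^1\frac{1-x^2}{x^2(1-\ln x)}\,dx=x^*.
\end{equation}
In the IID model, and hence in the prophet-secretary model, the competitive ratio of every algorithm for the 2-bounded auction problem is at most $1-x^*<0.552$.
\end{theorem}

We do not improve the two remaining upper bounds of \cite{SV}, namely $0.671355$ for prophet-secretary matching and $4/11$ for 2-bounded auctions under adversarial order. For the latter problem the known guarantee is $1/3$ \cite{CCFPW}, and Ma, MacRury and Zhang \cite{MMZ} showed that $1/3$ is optimal against the ex-ante relaxation. One might therefore expect that $4/11$ can be lowered to $1/3$. Our last result rules this out.

\begin{theorem}\label{thm:alg}
For every arrival order fixed in advance, the 2-bounded auction problem has a $(1/3+10^{-5})$-competitive algorithm.
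\end{theorem}

We have not optimized this constant, and we make no claim about running time. Theorem~\ref{thm:adv} is proved in Section~\ref{sec:adv}. Section~\ref{sec:pot} develops a potential function for layered instances, which yields Theorem~\ref{thm:iid} in Section~\ref{sec:iid}. Theorem~\ref{thm:alg} is proved in Section~\ref{sec:alg}. Table~\ref{tab} collects the bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|c|c|c|}
\hline
Problem & Model & Lower bound & Earlier upper bound & New upper bound\\
\hline
Bipartite matching & Prophet & $0.3819$ \cite{ANN} & $3/7$ \cite{CCFPW} & $\mathbf{0.392}$\\
Matching & Prophet & $0.3718$ \cite{RCZZ} & $0.4189$ \cite{SV} & $\mathbf{0.392}$\\
\hline
Auctions & Prophet & $\mathbf{1/3+10^{-5}}$ & $4/11$ \cite{SV} & --\\
Auctions & Prophet-secretary & $0.397$ \cite{MMZ} & $0.5968$ \cite{SV} & $\mathbf{0.552}$\\
Auctions & IID & $0.432$ \cite{MSV} & $0.6867$ \cite{SV} & $\mathbf{0.552}$\\
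\hline
\end{tabular}
\caption{Ratios against the expected offline optimum. Bold entries are proved in this paper.}\label{tab}
\end{table}

Our instances use two familiar devices that also appear in \cite{SV}: very heavy edges that are rarely present, and weights that make the algorithm indifferent among several strategies. The degree distribution in Section~\ref{sec:iid} is taken from Chierichetti, Giacchini, Panconesi and Vattani \cite{CGPV}, who used it for unweighted online bipartite matching. The algorithm behind Theorem~\ref{thm:alg} is that of \cite{EFGT,MMZ}; only its analysis is new.

\section{Preliminaries}

An instance consists of a graph and $m$ agents. Each agent has a nonnegative random weight function on the edges, with finite expectation. These functions are independent, and their distributions are known. An \emph{allocation} gives each agent at most one edge, so that edges of different agents are vertex-disjoint. We write $\OPT$ for the largest total weight of an allocation.

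An online algorithm sees an agent's weight function on arrival, and must then decide irrevocably which edge, if any, the agent receives. Its total weight is $\ALG$. It is \emph{$c$-competitive} if $\EE[\ALG]\ge c\,\EE[\OPT]$ on every instance. In the \textbf{prophet model} an adversary fixes the order before the weights are drawn. In the \textbf{prophet-secretary model} the order is uniformly random. In the \textbf{IID model} all agents have the same distribution. In prophet matching we identify each agent with its edge.

An edge is \emph{active} if its weight is positive. A vertex is \emph{free} if the algorithm has not yet used it, and an edge is free if both its endpoints are. We write $x^+=\max\{x,0\}$. Both of our constructions use the layer sizes
\[
n_k=n^{K+1-k},\qquad k=0,\dots,K.
\]
Thus $n_k\ge n$ and $n_k/n_{k-1}=1/n$. Asymptotic notation refers to $n\to\infty$, with $K$ and the parameter $J$ of Section~\ref{sec:adv} fixed. All estimates are uniform over algorithms.

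The following observation will show that an algorithm gains little by treating different layers differently.

\begin{lemma}\label{lem:tel}
If $\mu\colon[0,1]\to[-C,C]$ is nondecreasing and $x_0,\dots,x_K\in[0,1]$, then
\[
\sum_{k=1}^K(x_k-x_{k-1})\,\mu(x_{k-1})\le C.
\]
\end{lemma}

\begin{proof}
Whatever the sign of $x_k-x_{k-1}$, the $k$th term is at most $\int_{x_{k-1}}^{x_k}\mu$. These integrals sum to $\int_{x_0}^{x_K}\mu\le C$.
\end{proof}

\section{Upper Bound for Adversarial Arrivals: Proof of Theorem \ref{thm:adv}}\label{sec:adv}

Fix positive integers $K$ and $J$, let $n$ be a large multiple of $16$, and set
\[
\rho=\frac7{16},\qquad \theta=\ln\frac1\rho<1,\qquad \delta=\frac\theta J,\qquad P=\rho(2-\rho),\qquad w(r)=1+e^{-2r}.
\]
A \emph{chain} has disjoint sets of \emph{hubs} $L_1,\dots,L_K$ and of \emph{helpers} $B_0,\dots,B_K$, with $|L_k|=n_k$ and $|B_k|=\rho n_k$. For each $k=1,\dots,K$ it has the following edges.
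\begin{enumerate}
\item[(i)] Every pair in $L_k\times B_k$ is a \emph{sure edge}, of deterministic weight $(2-\rho)/n_k$.
\item[(ii)] Every pair in $L_k\times B_{k-1}$ is a \emph{random edge} and has a color $j\in\{1,\dots,J\}$. Its weight is $w(j\delta)/n_k$ with probability $\theta/|B_{k-1}|$, and zero otherwise.
\end{enumerate}

Let $d_j(v,Y)$ be the number of edges of color $j$ between a hub $v$ and a set $Y$. We fix a coloring such that
\begin{equation}\label{eq:col}
\frac1{n_k}\sum_{v\in L_k}\Big|d_j(v,Y)-\frac{|Y|}J\Big|\le 2n^{-1/4}|B_{k-1}|
\qquad\text{for all $j$, $k$ and $Y\subseteq B_{k-1}$.}
\end{equation}
To see that one exists, color the edges independently and uniformly. Fix $j$, $S\subseteq L_k$ and $Y\subseteq B_{k-1}$. By Hoeffding's inequality, the number of edges of color $j$ in $S\times Y$ differs from $|S||Y|/J$ by more than $n^{-1/4}n_k|B_{k-1}|$ with probability at most $2\exp(-2\sqrt n\,|B_{k-1}|)$. There are at most $J4^{|B_{k-1}|}$ triples $(j,S,Y)$, so for large $n$ some coloring avoids all these deviations. Splitting the sum in \eqref{eq:col} according to the sign of $d_j(v,Y)-|Y|/J$ gives the claim.

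The instance consists of two disjoint chains, with hub sets $L_k$ and $L'_k$, joined by a third kind of edge.
\begin{enumerate}
\item[(iii)] For all $k,l$, every pair in $L_k\times L'_l$ is a \emph{rare edge}. Its weight is $2/(\varepsilon Kn_kn_l)$ with probability $\varepsilon$, and zero otherwise. Here $\varepsilon$ is chosen so that the expected number of active rare edges is $1/n$.
\end{enumerate}
All sure edges arrive first. The random edges follow, by color, in the order $J,J-1,\dots,1$. The rare edges arrive last. The graph is simple. It is also bipartite: one side consists of the hubs of the first chain and the helpers of the second.

The weights are motivated by the following family of strategies. In every layer, use a fraction $g$ of the helpers on sure edges, and later accept every possible random edge whose color satisfies $j\delta\le s$. The three terms of \eqref{eq:key} below are the limiting rewards per layer from sure, random and rare edges. The next lemma says that none of these strategies earns more than $1$. Afterwards we extend this bound to arbitrary algorithms.

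\begin{lemma}\label{lem:key}
Let $g\in[0,1]$, $y=1-g$ and $s\in[0,\theta]$, and put $R(y,s)=\int_0^s w(r)\,y\,e^{-y(s-r)}\,dr$. Then
\begin{equation}\label{eq:key}
Pg+(1-\rho g)R(y,s)+\big((1-\rho g)e^{-ys}\big)^2\le1.
\end{equation}
\end{lemma}

\begin{proof}
By continuity we may assume $s>0$. Let $F$ be the left side of \eqref{eq:key}, and put $z=ys\in[0,s]$. Evaluating the integral gives
\[
R(y,s)=1-e^{-2z}M,\qquad\text{where}\quad M=\frac{2g\,e^{ys}+y\,e^{-2gs}}{1+g}.
\]
Since $P-\rho=\rho(1-\rho)$, it follows that
\begin{equation}\label{eq:1F}
1-F=(1-\rho g)\,e^{-2z}\,(\rho g+M-1)-\rho(1-\rho)g.
\end{equation}
The triangle $\Delta=\{(t,t'):t,t'\ge0,\ t+t'\le s\}$ has area $s^2/2$ and centroid $(s/3,s/3)$. Direct integration and Jensen's inequality give
\[
M-1=2gy\iint_\Delta e^{yt-2gt'}\,dt\,dt'\ \ge\ gys^2e^{(y-2g)s/3}=g\,z\,s\,e^{z-2s/3}.
\]
Set $\beta=\rho/(1-\rho)$, $\lambda=\beta/s$ and $\kappa=(s/\rho)e^{-2s/3}$. Then $1-\rho g=(1-\rho)(1+\lambda z)$, so \eqref{eq:1F} yields
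\[
1-F\ge\rho(1-\rho)\,g\,\Big[e^{-2z}(1+\lambda z)(1+\kappa ze^z)-1\Big].
\]
It therefore suffices to show that
\begin{equation}\label{eq:two}
(1+\lambda z)(1+\kappa ze^z)\ \ge\ (1+z)(1+ze^z)\ \ge\ e^{2z}.
\end{equation}

After expanding, the first inequality follows from the two estimates
\[
\lambda\kappa\ge1\qquad\text{and}\qquad \lambda+\kappa e^z\ge1+e^z .
\]
We have $\lambda\kappa=e^{-2s/3}/(1-\rho)\ge\rho^{2/3}/(1-\rho)\ge1$, because $\rho^2=784/4096$ and $(1-\rho)^3=729/4096$. The other estimate is affine in $e^z$, so it is enough to check it at $z=0$ and $z=s$. At $z=0$ we have $\lambda+\kappa\ge2\sqrt{\lambda\kappa}\ge2$. At $z=s$ we use $e^{s/3}\ge1+s/3$ and $1/\rho=1+1/\beta$ to get
\[
\lambda+\kappa e^s\ \ge\ \frac\beta s+\frac s\beta+s+\frac{s^2}{3\rho}\ \ge\ 2+s+\frac{16}{21}s^2\ \ge\ 1+e^s.
\]
The last step holds because $e^s\le1+s+(e-2)s^2$ on $[0,1]$.

The second inequality in \eqref{eq:two} follows from $0\le z\le1$ and the expansion
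\[
e^{-z}(1+z)(1+ze^z)-e^z=\sum_{i=3,5,7,\dots}\frac{(i-2-z)\,z^i}{i!}.\qedhere
\]
\end{proof}

Now fix any online algorithm and one of the two chains. Let $W$ be the weight that the algorithm collects from the sure and random edges of this chain. Let $f_k$ be the fraction of $L_k$ that is free just before the rare edges arrive, and let $\bar f=\frac1K\sum_{k=1}^Kf_k$.

\begin{lemma}\label{lem:chain}
We have $\EE[W+K\bar f^{\,2}]\le K+1+o(1)$.
\end{lemma}

\begin{proof}
Let $g_k$ be the fraction of $B_k$ that is matched by sure edges, so $g_0=0$. Put $y_k=1-g_{k-1}$. Let $f_{k,j}$ be the fraction of $L_k$ that is free just before color $j$ arrives, and put $f_{k,0}=f_k$. Note that $f_{k,J}=1-\rho g_k$.

\emph{Step 1: the effect of one color.} We claim that
\begin{equation}\label{eq:surv}
0\le f_{k,j}-f_{k,j-1}\le(1-e^{-y_k\delta})f_{k,j}+\zeta_{k,j}
\end{equation}
for random variables $\zeta_{k,j}\ge0$ with $\EE[\zeta_{k,j}]=o(1)$. Condition on the history before color $j$. Let $Y\subseteq B_{k-1}$ consist of the helpers not matched by sure edges, so $|Y|=y_k|B_{k-1}|$. A free hub $v\in L_k$ can be matched during color $j$ only if it has an active edge of that color into $Y$. These events are independent for different $v$, and their probabilities are $1-(1-\theta/|B_{k-1}|)^{d_j(v,Y)}$. By \eqref{eq:col}, the number of free hubs with such an edge has mean $(1-e^{-y_k\delta})f_{k,j}n_k+o(n_k)$, uniformly over histories. Its variance is at most $n_k$. This proves the claim.

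\emph{Step 2: one layer.} For $y\in[0,1]$ and $T\in[0,2]$, let $A_{y,T}\colon[0,\theta]\to[0,2]$ be the solution of
\[
A'(r)=y\,(w(r)-A(r))^+,\qquad A(0)=T.
\]
We use three properties of this function.
\begin{enumerate}
\item[(a)] $A_{y,T}(\theta)$ is nondecreasing in $y$, by the comparison principle for differential equations.
\item[(b)] $A_{y,T}(\theta)=R(y,s)+Te^{-ys}$ for some $s\in[0,\theta]$. Indeed, $A$ is nondecreasing and $w$ is decreasing, so $A'=y(w-A)$ up to some point $s$, and $A$ is constant afterwards.
\item[(c)] The values $A_j=A_{y,T}(j\delta)$ satisfy $A_j\ge A_{j-1}+(1-e^{-y\delta})(w(j\delta)-A_{j-1})^+$. This holds because $A'\ge y(w(j\delta)-A)^+$ on $[(j-1)\delta,j\delta]$.
\end{enumerate}
Take $y=y_k$. By \eqref{eq:surv} and (c),
\begin{align*}
w(j\delta)(f_{k,j}-f_{k,j-1})+A_{j-1}f_{k,j-1}
&=A_{j-1}f_{k,j}+(w(j\delta)-A_{j-1})(f_{k,j}-f_{k,j-1})\\
&\le A_jf_{k,j}+2\zeta_{k,j}.
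\end{align*}
The first term on the left is the weight collected at $L_k$ from color $j$. The sure edges at $L_k$ contribute $Pg_k$. Summing over $j$ and $k$, and writing $Z=2\sum_{k,j}\zeta_{k,j}$, we obtain
\begin{equation}\label{eq:sum}
W+TK\bar f\le\sum_{k=1}^K\Big[Pg_k+(1-\rho g_k)A_{1-g_{k-1},T}(\theta)\Big]+Z.
\end{equation}
The variable $Z$ does not depend on $T$, and in every realization \eqref{eq:sum} holds for all $T\in[0,2]$ at once.

\emph{Step 3: summing over the layers.} Define
\[
G(g)=Pg+(1-\rho g)A_{1-g,T}(\theta),\qquad \mu(g)=P-\rho A_{1-g,T}(\theta).
\]
The $k$th bracket in \eqref{eq:sum} equals $G(g_{k-1})+(g_k-g_{k-1})\mu(g_{k-1})$. Apply (b), then the inequality $Tx\le x^2+T^2/4$ with $x=(1-\rho g)e^{-(1-g)s}$, and then Lemma~\ref{lem:key}. This gives $G(g)\le1+T^2/4$ for all $g$. By (a) the function $\mu$ is nondecreasing, and $|\mu|\le1$. Lemma~\ref{lem:tel} now gives
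\[
W+TK\bar f\le K(1+T^2/4)+1+Z .
\]
Choosing $T=2\bar f$ yields $W+K\bar f^{\,2}\le K+1+Z$, and $\EE[Z]=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adv}]
Let $\bar f$ and $\bar f'$ be the average free fractions of the two chains. Given the history before the rare edges, the free rare edges have total expected weight
\[
\frac2K\sum_{k,l}f_kf'_l=2K\bar f\bar f'\le K\bar f^{\,2}+K(\bar f')^2.
\]
Applying Lemma~\ref{lem:chain} to both chains gives $\EE[\ALG]\le2K+2+o(1)$.

We now build an offline matching inside one chain. Every hub with an active random edge picks a heaviest such edge. By \eqref{eq:col} with $Y=B_{k-1}$, the expected fraction of $L_k$ that picks color $j$ is $e^{-(j-1)\delta}-e^{-j\delta}+o(1)$. The hubs pick independently, so the fraction of $L_k$ that picks nothing converges in probability to $e^{-\theta}=\rho$.

Discard all picked edges that share a helper. The expected number of pairs of active edges in $L_k\times B_{k-1}$ with a common helper is at most $n_k^2\theta^2/|B_{k-1}|=o(n_k)$, so this costs $o(1)$ in expected weight. For $k<K$, the edges picked by $L_{k+1}$ use at most $n_{k+1}=o(n_k)$ helpers of $B_k$, and no picked edge uses $B_K$. Hence, with probability $1-o(1)$, we can add $\rho n_k-o(n_k)$ sure edges between unused vertices of $L_k$ and $B_k$. Since $|w'|\le2$, the expected weight of this matching at $L_k$ is at least
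\[
\int_0^\theta w(r)e^{-r}\,dr-2\delta+P-o(1)=1-\rho+\frac{1-\rho^3}3+\rho(2-\rho)-2\delta-o(1).
\]

If no rare edge is active, we use this matching in both chains. That event has probability at least $1-1/n$ and is independent of the other weights. If exactly one rare edge is active, we use that edge. The expected weights of the rare edges sum to $2K$, so this case contributes at least $(1-1/n)2K$. Therefore $\EE[\OPT]\ge2K(\Gamma-2\delta)-o(1)$, where
\[
\Gamma=1+(1-\rho)+\frac{1-\rho^3}3+\rho(2-\rho)=\frac{4096+2304+1251+2800}{4096}=\frac{10451}{4096}.
\]
Letting $n\to\infty$ bounds the competitive ratio by $(1+1/K)/(\Gamma-2\theta/J)$. Letting $K,J\to\infty$ completes the proof.
\end{proof}

\section{The Layer Potential Approach}\label{sec:pot}

With random arrivals, all kinds of requests are mixed over time, so the phase-by-phase argument above is not available. We replace it with a potential function. Consider layers $L_0,\dots,L_K$ with $|L_k|=n_k$, in which every pair in $L_{k-1}\times L_k$ is an edge of \emph{level} $k$. Let $f_k$ be the fraction of $L_k$ that is currently free. Fix $\omega>0$ and define, with $a(0)=0$,
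\[
a(x)=x(1-\ln x),\qquad b(x)=x\,a(x),\qquad h(x,p)=x+a(x)(\omega-p).
\]
Both $a$ and $b$ increase from $0$ to $1$ on $[0,1]$.

Given $p_1,\dots,p_K\in[0,\omega]$, assign the price $p_k/n_k$ to each edge of level $k$. The \emph{surplus} of an agent is the largest value of weight minus price over the free edges, or zero if no such value is positive. We call an instance with $m$ agents \emph{layered} if, after every history and for all such prices,
\begin{equation}\label{eq:layered}
\EE[\text{surplus of the next agent}\mid\text{history}]\le\frac1m\sum_{k=1}^Kf_{k-1}\,h(f_k,p_k).
\end{equation}

For $x\in(0,1]$ and $H\ge x^2$, let
\[
p(x,H)=\Big(\omega-\frac{H-x^2}{b(x)}\Big)^+,
\]
and let $p(0,H)=0$. Then $p(x,H)$ lies in $[0,\omega]$, is nondecreasing in $x$, and satisfies
\begin{equation}\label{eq:price}
x\,h(x,p(x,H))\le H.
\end{equation}
Thus, if all layers had free fraction $x$, this price would limit the surplus rate of each level to $H$. When a fraction $s\in[0,1]$ of the agents is still to come, we give a layer with free fraction $f$ the potential
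\begin{equation}\label{eq:V}
V(s,f)=\inf_{H\ge f^2}\Big\{sH+\int_0^fp(x,H)\,dx\Big\}\ \ge0 .
\end{equation}

\begin{lemma}\label{lem:mono}
For each $s\in(0,1]$ there is a nondecreasing function $\gamma_s\colon[0,1]\to[0,1+\omega]$ such that the infimum in \eqref{eq:V} is attained at $H=f\gamma_s(f)$.
\end{lemma}

\begin{proof}
Put $\gamma_s(0)=0$, and let $f>0$. Since $\int_0^fdx/b(x)=\infty$, there is a unique $\xi\in(0,f)$ with $\int_\xi^fdx/b(x)=s$. The expression in \eqref{eq:V} is convex in $H$, with derivative
\[
s-\int_0^f\mathbf 1\{x^2+\omega b(x)>H\}\,\frac{dx}{b(x)}.
\]
It is therefore minimized at $H=\max\{f^2,\ \xi^2+\omega b(\xi)\}$, and we set
\[
\gamma_s(f)=\max\Big\{f,\ \frac{\xi^2}f+\omega\,\frac{b(\xi)}f\Big\}\le f+\omega a(f)\le1+\omega.
\]
It remains to show that $\xi^2/f$ and $b(\xi)/f$ are nondecreasing in $f$. From $d\xi/df=b(\xi)/b(f)$ and $b'(x)=2a(x)-x$ we get
\[
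\frac{d\ln\xi^2}{d\ln f}=\frac{2a(\xi)}{a(f)}\ \ge\ \frac{b'(\xi)}{a(f)}=\frac{d\ln b(\xi)}{d\ln f}.
\]
So it suffices to prove $b'(\xi)\ge a(f)$.

The function $b'$ is concave, with $b'(1/e)=3/e$ and $b'(1)=1$. If $\xi\ge1/e$, this gives $b'(\xi)\ge1\ge a(f)$. If $\xi<1/e$, then $b'(\xi)/a(\xi)=2-1/(1-\ln\xi)\ge3/2$, whereas
\[
\ln\frac{a(f)}{a(\xi)}=\int_\xi^f\frac{-x\ln x}{b(x)}\,dx\le\frac se<\ln\frac32.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pot}
On a layered instance, every online algorithm satisfies
\[
\EE[\ALG]\le K\,V(1,1)+1+\omega+o(1).
\]
\end{lemma}

\begin{proof}
Let $\Psi$ be the weight collected so far plus $\sum_{k=1}^KV(s,f_k)$, where $sm$ agents remain. Initially $\Psi=KV(1,1)$, and at the end $\Psi\ge\ALG$. We bound the expected increase of $\Psi$ in one step.

Put $H_k=f_k\gamma_s(f_k)$, $f_k^-=(f_k-1/n_k)^+$ and $p_k=p(f_k^-,H_k)$. Let $\hat f_k\in\{f_k,f_k^-\}$ be the free fraction after the step. Since $H_k\ge\hat f_k^2$, we may use $H_k$ in the infimum defining $V(s-1/m,\hat f_k)$. As $p(\cdot,H_k)$ is nondecreasing, this gives
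\[
V(s-1/m,\hat f_k)\le V(s,f_k)-\frac{H_k}m-\frac{p_k}{n_k}\,\mathbf 1\{\hat f_k<f_k\}.
\]
An allocated edge of level $k$ uses a vertex of $L_k$. Hence $\Psi$ increases by at most the surplus of the agent minus $\sum_kH_k/m$.

We next check that $h(f_k,p_k)\le\gamma_s(f_k)+o(1)$, uniformly in $s$ and $f_k$. If $f_k\le n^{-1/2}$, then $h(f_k,p_k)\le f_k+\omega a(f_k)=o(1)$. Otherwise $f_k/f_k^-=1+o(1)$, and the uniform continuity of $h$ together with \eqref{eq:price} gives
\[
h(f_k,p_k)\le h(f_k^-,p_k)+o(1)\le H_k/f_k^-+o(1)=\gamma_s(f_k)+o(1).
\]
By \eqref{eq:layered}, the conditional expected increase of $\Psi$ is thus at most
\[
\frac1m\Big[\sum_{k=1}^K(f_{k-1}-f_k)\,\gamma_s(f_k)+o(1)\Big]\le\frac{1+\omega+o(1)}m .
\]
The inequality is Lemma~\ref{lem:tel}, applied to $\gamma_s$ and the sequence $f_K,\dots,f_0$. Summing over the $m$ steps proves the lemma.
\end{proof}

\section{Upper Bounds for Random Order and IID: Proof of Theorem \ref{thm:iid}}\label{sec:iid}

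A \emph{random list} from a finite set is obtained by choosing a length $d\ge2$ with probability $1/(d(d-1))$ and then drawing $d$ elements uniformly with replacement. It meets a fixed subset of density $f$ with probability
\begin{equation}\label{eq:list}
1-\sum_{d\ge2}\frac{(1-f)^d}{d(d-1)}=f(1-\ln f)=a(f).
\end{equation}
We use the following result of Chierichetti, Giacchini, Panconesi and Vattani.

\begin{lemma}[{\cite[Definition 8 and Section 5.2]{CGPV}}]\label{lem:cgpv}
Suppose that $N$ users draw independent random lists from a set of $N$ items. As $N\to\infty$, with probability $1-o(1)$ one can match $(1-o(1))N$ users to distinct items on their lists.
\end{lemma}

As $x^*$ runs from $0$ to $1$, the left side of \eqref{eq:xstar} decreases from $\infty$ to $0$, so \eqref{eq:xstar} has exactly one solution. Set $\omega=(1-(x^*)^2)/b(x^*)$. Our instance uses the graph of Section~\ref{sec:pot} and $m=n^{K+2}$ agents. Each agent independently takes one of the following mutually exclusive types, where $k$ ranges over $1,\dots,K$.
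\begin{enumerate}
\item[(i)] With probability $n_k/m$, the agent is \emph{flexible of level $k$}. It draws a uniform \emph{anchor} $u\in L_{k-1}$ and, independently, a random list from $L_k$. It has weight $\omega/n_k$ on $\{u,v\}$ for every $v$ on the list.
\item[(ii)] With probability $1/m^2$, the agent is \emph{rare of level $k$}. It has weight $m$ on one uniformly random edge of level $k$.
\item[(iii)] With the remaining probability, the agent has no edge of positive weight.
\end{enumerate}
All weights not specified above are zero.

\begin{proof}[Proof of Theorem \ref{thm:iid}]
By \eqref{eq:list}, a flexible agent of level $k$ has a free active edge with probability $f_{k-1}a(f_k)$, and its surplus is then $(\omega-p_k)/n_k$. A rare agent of level $k$ has one with probability $f_{k-1}f_k$, and its surplus is at most $m$. Hence \eqref{eq:layered} holds and Lemma~\ref{lem:pot} applies. We have $p(x,1)>0$ exactly when $x>x^*$. Taking $H=1$ in \eqref{eq:V} and using \eqref{eq:xstar}, we get
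\[
V(1,1)\le1+\int_{x^*}^1\Big(\omega-\frac{1-x^2}{b(x)}\Big)dx=(1-x^*)(1+\omega).
\]
Consequently $\EE[\ALG]\le\big(K(1-x^*)+1\big)(1+\omega)+o(1)$.

We turn to the offline optimum. With probability $1-o(1)$ there are $(1+o(1))n_k$ flexible agents of level $k$. Adding or removing one agent changes the size of a maximum matching by at most one. So by Lemma~\ref{lem:cgpv}, with probability $1-o(1)$ we can match $(1-o(1))n_k$ of these agents to distinct vertices on their lists. Give each matched agent the edge from that vertex to its anchor.

Two kinds of conflict remain. First, discard agents of the same level that share an anchor. The expected number of such pairs at level $k$ is at most $n_k^2/n_{k-1}=o(n_k)$. Second, for $k<K$, discard each agent of level $k$ whose vertex in $L_k$ is the anchor of a matched agent of level $k+1$. This removes at most $n_{k+1}=o(n_k)$ agents. What is left is an allocation of weight at most $K\omega$ and of expected weight $K\omega-o(1)$.

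We use this allocation unless some agent is rare. That event has probability $1-(1-K/m^2)^m=(K-o(1))/m$, and when it occurs $\OPT\ge m$. Hence $\EE[\OPT]\ge K(1+\omega)-o(1)$. Letting $n\to\infty$ and then $K\to\infty$ bounds the competitive ratio by $1-x^*$. Randomly permuting IID agents does not change the distribution of the input, so the same bound holds in the prophet-secretary model.

Finally we check that $x^*>0.448$. Substitute $x=e^{-t}$ and note that $-\ln0.448>0.8029$. Since $2\sinh t\ge2t+t^3/3$,
\[
\int_{0.448}^1\frac{1-x^2}{b(x)}\,dx\ \ge\ \int_0^{0.8029}\frac{2t+t^3/3}{1+t}\,dt.
\]
The integral over $[0,0.8]$ equals $\frac73(0.8-\ln1.8)+\frac{0.8^3}9-\frac{0.8^2}6>0.4453$. On $[0.8,0.8029]$ the integrand exceeds $0.98$, which adds more than $0.0028$. The total exceeds $0.448$, and therefore $x^*>0.448$.
\end{proof}

\section{Lower Bound for Adversarial Arrivals: Proof of Theorem \ref{thm:alg}}\label{sec:alg}

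Number the agents in order of arrival and put $c=1/3+10^{-5}$. Let $M^*$ be the optimal allocation, with ties broken by a fixed rule. Let $x_{t,e}$ be the probability that $M^*$ gives edge $e$ to agent $t$, and let $x_t(v)=\sum_{e\ni v}x_{t,e}$. Then $\sum_ex_{t,e}\le1$ for every agent $t$, and $\sum_tx_t(v)\le1$ for every vertex $v$.

We use the exact-selection algorithm of Ezra, Feldman, Gravin and Tang \cite{EFGT}, which was applied to auctions in \cite{MMZ}. Let $q_{t,e}$ be the unconditional probability that $e$ is free when agent $t$ arrives. Agent $t$ is handled as follows.
\begin{enumerate}
\item[(i)] Draw fresh samples for all other agents. Compute $M^*$ from these samples and the true weights of $t$. The edge that $t$ receives in it, if any, is \emph{suggested}.
\item[(ii)] \emph{Mark} a suggested edge $e$ with probability $c/q_{t,e}$, using a fresh coin.
\item[(iii)] Allocate $e$ to $t$ if it is marked and free.
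\end{enumerate}
Suggestions and marks are independent across agents, and agent $t$ suggests $e$ with probability $x_{t,e}$. The algorithm is well defined as long as $q_{t,e}\ge c$, which we prove by induction. Fix an agent $T$ and an edge $\{u,v\}$, and assume that $q_{t,e}\ge c$ for all $t<T$ and all $e$. Call the agents $t<T$ \emph{early}. An early agent $t$ receives $e$ with probability exactly $c\,x_{t,e}$.

As in \cite{EFGT,MMZ}, we improve on the union bound by showing that $u$ and $v$ are sometimes both used.

\begin{lemma}\label{lem:quiet}
For any set $U$ of four vertices and any set of early agents, the probability that none of these agents marks an edge meeting $U$ is at least $1/640$.
\end{lemma}

\begin{proof}
Let $t$ be early and let $r$ be an endpoint of $e$. The union bound gives $q_{t,e}\ge1-c(1-x_t(r))-c$. Since $1/c-2>0.999$, this implies $c/q_{t,e}\le1/(0.999+x_t(r))$.

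Charge each edge meeting $U$ to one of its endpoints in $U$. Let $z_{t,r}\le x_t(r)$ be the sum of $x_{t,e}$ over the edges charged to $r$, and let $z_t=\sum_{r\in U}z_{t,r}$. Then $z_t\le1$ and $\sum_tz_t\le4$. By concavity, agent $t$ marks no edge meeting $U$ with probability at least
\[
1-\sum_{r\in U}\frac{z_{t,r}}{0.999+z_{t,r}}\ \ge\ \frac{0.999-3z_t/4}{0.999+z_t/4}\ \ge\ \Big(\frac{249}{1249}\Big)^{z_t}.
\]
The last step holds because the logarithm of the middle expression is concave on $[0,1]$, and there is equality at both ends. Multiplying over the agents gives at least $(249/1249)^4>1/640$.
\end{proof}

The next lemma is where we use that the $x_{t,e}$ are the marginals of an actual random allocation. It fails for general solutions of the ex-ante relaxation. Its proof combines the random-order argument of Caro and Wei with the linear-algebra method for Bollob\'as-type set-pair inequalities (see \cite{Alon}).

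Let $\pi$ be the probability that $M^*$ gives $u$ and $v$ to two different early agents. Let $Q=\sum x_{s,e}\,x_{t,e'}$, where the sum is over early agents $s\ne t$ and disjoint edges $e\ni u$ and $e'\ni v$.

\begin{lemma}\label{lem:rank}
We have $Q\ge\pi^2/4$.
\end{lemma}

\begin{proof}
Label the vertices by distinct integers. Partition the event defining $\pi$ into outcomes $i$, where in outcome $i$ agent $s_i$ receives $\{u,l_i\}$ and agent $t_i$ receives $\{v,r_i\}$. Let $\nu_i$ be the probability of outcome $i$, and omit the outcomes with $\nu_i=0$. Define
\[
N(i)=\{j:\ s_i\ne t_j\text{ and }l_i\ne r_j\},\qquad \sigma_i=\sum_{j\in N(i)}\nu_j .
\]
Since $M^*$ is an allocation, $i\in N(i)$. If $j\in N(i)$, then the edges $\{u,l_i\}$ and $\{v,r_j\}$ are disjoint and their agents differ. The outcomes in which agent $t$ receives $e$ have total probability at most $x_{t,e}$. Hence $Q\ge\sum_i\nu_i\sigma_i$.

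Give each outcome $i$ an independent exponential clock of rate $\nu_i$. Let $I$ be the set of those $i$ whose clock rings first among the clocks of $N(i)$, so that $\EE|I|=\sum_i\nu_i/\sigma_i$. If $i,j\in I$ and $j$ rings before $i$, then $j\notin N(i)$. Thus, with $I$ ordered by ringing time, the matrix
\[
\big((s_i-t_j)(l_i-r_j)\big)_{i,j\in I}
\]
is triangular with nonzero diagonal. It is also a sum of four matrices of rank at most one, so $|I|\le4$. By the Cauchy--Schwarz inequality,
\[
\pi^2\le\Big(\sum_i\frac{\nu_i}{\sigma_i}\Big)\Big(\sum_i\nu_i\sigma_i\Big)\le4Q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Consider a term $x_{s,e}x_{t,e'}$ of $Q$. Suppose that $s$ marks $e$, that $t$ marks $e'$, and that no other early agent marks an edge meeting $e\cup e'$. Then $s$ receives $e$ and $t$ receives $e'$. A suggested edge is marked with probability at least $c$, so by Lemma~\ref{lem:quiet} this event has probability at least $c^2x_{s,e}x_{t,e'}/640$.

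Let $\pi_0=\sum_{t<T}x_{t,\{u,v\}}$. The edge $\{u,v\}$ itself is allocated to an early agent with probability $c\pi_0$. This event and the events of the previous paragraph are pairwise disjoint. By Lemma~\ref{lem:rank}, the probability that both $u$ and $v$ are used before $T$ is therefore at least $c\pi_0+c^2\pi^2/2560$.

Inclusion--exclusion for $M^*$ gives $\sum_{t<T}(x_t(u)+x_t(v))\le1+\pi_0+\pi$. Inclusion--exclusion for the algorithm then gives
\[
q_{T,\{u,v\}}\ \ge\ 1-c(1+\pi_0+\pi)+c\pi_0+\frac{c^2\pi^2}{2560}\ \ge\ 1-2c+\frac{c^2}{2560}\ \ge\ c.
\]
The second inequality holds because the preceding expression decreases in $\pi\in[0,1]$. The third holds because $c^2/2560>1/23040>3\cdot10^{-5}=3c-1$. This completes the induction.

Whether $e$ is free when $t$ arrives is independent of the weights and the suggestion of $t$. Conditional on these, the suggested edge is therefore allocated with probability exactly $c$. The weights of $t$ and its suggestion have the same joint distribution as the weights of $t$ and its edge in $M^*$. Summing over the agents gives $\EE[\ALG]=c\,\EE[\OPT]$.
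\end{proof}

\end{document}
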